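# Benign Overfitting in Noisy Subspace Clustering via Matching Pursuits

Claude

*Autonomous unpublished manuscript*

**Abstract.** The SSC-OMP and SSC-MP algorithms represent each data point in terms of the others by a greedy pursuit and apply spectral clustering to the coefficients. Existing guarantees require the pursuit to stop before it selects a point from a wrong subspace. We analyze what happens when it is not stopped. Every false connection is then present, and false connections may carry almost the same share of the weight as in a graph with no cluster structure. We prove that the clustering is nevertheless exact when the number of points $N$ is at most a fixed fraction of the ambient dimension $m$, under an explicit clustering condition. For two subspaces, and for symmetric arrangements of more, this condition admits every affinity below one. With $n$ points on each $d$-dimensional subspace and $d\lesssim n\lesssim d^2/\log N$, it admits noise power of order $\sqrt{m/d}\,(n/\log N)^{1/4}$. Previous guarantees for sparsity-based subspace clustering admit at most order $\sqrt{m/d}$. A converse shows that no algorithm can improve on our noise level by more than a constant factor. Finally, overfitting becomes catastrophic at $N=m+1$: for large sampling density, nothing computed from the coefficients is appreciably better than a random guess.

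## I. Introduction

Subspace clustering is the problem of partitioning points that lie near a union of unknown linear subspaces according to the subspaces they come from. The sparse subspace clustering (SSC) algorithm of Elhamifar and Vidal [2] expresses each point in terms of the others, reads the absolute coefficients as edge weights, and partitions the resulting graph spectrally. Dyer et al. [3] compute the coefficients by orthogonal matching pursuit (OMP). Tschannen and Bölcskei [1] introduced the variant based on matching pursuit (MP) and analyzed both greedy algorithms for noisy data.

The theory of these methods is built around the *no false connections* (NFC) property, which says that no edge joins points from different subspaces [1], [3]–[7]. For noisy random data, the conditions in [1], [4]–[6] require subspace affinities that vanish as the data set grows, and noise power at most of order $\sqrt{m/d}$. Later analyses of greedy selection also concern the correctness of the selected neighbors [8], [9]. The NFC property does not by itself imply correct clustering. Wang et al. [10] close this gap for noisy SSC by adding a post-processing step.

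From the NFC point of view, the stopping rule is critical. A pursuit that runs too long starts to fit the noise with points from wrong subspaces. For this reason, [1] recommends stopping rules based on the subspace dimensions or the noise variance, and reports experiments in which additional iterations degrade SSC-OMP. The same paper also observes that the clustering error depends on the weights of the false connections, and that SSC-MP tolerates very many iterations. This leads to the question studied here: what is the clustering error if the pursuit is never stopped?

*Contributions.* Our main result is that overfitting is benign when $N$ stays below $m$ by a constant factor. Run to completion, SSC-OMP and SSC-MP have zero clustering error with high probability. They need no post-processing and no knowledge of the dimensions or the noise variance. The clustering condition allows constant affinities and a signal-to-noise ratio that tends to zero polynomially, even when $m/d$ and $n/d$ are constant.

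We complement this with two converses. The first shows that the tolerated noise level is order-wise optimal among all algorithms for $d\lesssim n\lesssim d^2/\log N$. The second shows that the completed pursuit fails at $N=m+1$, even at high signal-to-noise ratio. Adding data points can therefore take the algorithms from exact clustering to chance level.

The completed pursuit computes the unregularized version of the least-squares representation of Lu et al. [11]. Benign overfitting, and its breakdown at the interpolation threshold, are known in supervised regression [12], [13]. The closest clustering results that allow many false connections concern graphs built directly from pairwise inner products or distances. Li and Gu [14] bound the error rate for a thresholded inner-product graph, including for closely aligned subspaces. Kammoun and Couillet [15] study the covariance differences detectable by kernel spectral methods when $m\asymp N$.

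In our problem each edge weight depends on the entire data set through a matrix inverse. We control the spectral norm by Lipschitz concentration, as Amini and Razaee [16] do for kernel matrices. Exact clustering also requires entrywise control of eigenvectors, which is usually obtained by leave-one-out arguments [17]. We obtain it instead by combining concentration with permutation symmetry.

*Notation.* We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, $\sigma_{\min}$ for the smallest singular value, and $M^\dagger$ for the pseudoinverse. The matrix $|M|$ contains the absolute values of the entries of $M$. The clustering error CE is the fraction of misclustered points under the best matching of labels. The constants $c,C>0$, and those implicit in $O(\cdot)$, may change from line to line. They depend only on the number of subspaces $L$ and on the parameter $\eta$ of Theorem 1.

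## II. Matching pursuits run to completion

### A. The algorithms

Let $Y=[y_1\ \dots\ y_N]\in\mathbb R^{m\times N}$. We use the algorithms as formulated in [1, Sec. II], with $L$ known.

*Step 1.* For each $j$, start from the residual $y_j$. Repeatedly select the point $y_i$, $i\ne j$, whose inner product with the residual is largest in absolute value. OMP then projects $y_j$ off all points selected so far. MP projects the residual off the current point only. Let $b_j$ be the resulting coefficient vector.

*Step 2.* Set $B=[b_1\ \dots\ b_N]$ and $A=|B|+|B|^T$.

*Step 3.* Apply normalized spectral clustering [18]. With $D=\operatorname{diag}(A\mathbf 1)$, compute the $L$ leading eigenvectors of $D^{-1/2}AD^{-1/2}$. Normalize the rows of the resulting $N\times L$ matrix and take their optimal $L$-means partition.

We call the pursuit *completed* if each $b_j$ is the least-squares representation of $y_j$ in terms of the other points. If $Y$ has full column rank, the completed coefficients are

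$$B=I-\Theta\operatorname{diag}(\Theta)^{-1},\qquad \Theta=(Y^TY)^{-1}.\tag{1}$$

They can be computed in $O(mN^2)$ operations, the order of one pursuit iteration for all $N$ points.

### B. Parameter selection

Let $Y$ have full column rank. OMP is completed if the maximum number of iterations is $s_{\max}=N-1$. It is also completed if it is stopped by a residual threshold $\tau<\sigma_{\min}(Y)$, since no residual has norm below $\sigma_{\min}(Y)$.

For MP we disable the sparsity limit of [1] by taking $p_{\max}=N$. Put $y_{\max}=\max_i\|y_i\|$, and let $e_s$ be the difference between the residual after $s$ iterations and the least-squares residual. Since $e_s$ lies in the span of the other points,

$$\max_{i\neq j}\langle y_i,e_s\rangle^2\ge \sigma_{\min}^2(Y)\|e_s\|^2/N .$$

The next iteration reduces $\|e_s\|^2$ by at least this amount divided by $y_{\max}^2$. Hence the coefficients $b_j(s)$ after $s$ iterations approach the completed ones according to

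$$\|b_j(s)-b_j\|\le \frac{y_{\max}}{\sigma_{\min}(Y)}\exp\Big(-\frac{s\,\sigma_{\min}^2(Y)}{2Ny_{\max}^2}\Big).\tag{2}$$

## III. Main results

We use the data model of [1], [4], [6], with equal dimensions and cluster sizes. The $L\ge2$ subspaces have orthonormal bases $U_\ell\in\mathbb R^{m\times d}$. Cluster $\ell$ consists of $n$ points

$$y_i=U_\ell a_i+z_i,$$

where $a_i$ is uniform on the unit sphere of $\mathbb R^d$, $z_i\sim\mathcal N(0,(\sigma^2/m)I)$ with $\sigma>0$, and all these vectors are independent. Put $N=Ln$ and $\rho=n/d$. The maximum affinity $\mu$ and the separation $\Delta$ are

$$\mu=\max_{k\ne\ell}\frac{\|U_k^TU_\ell\|_F}{\sqrt d},\qquad \Delta=1-\mu^2 .$$

An arrangement is *symmetric* if every permutation of its subspaces is induced by an orthogonal transformation. Any two subspaces of equal dimension form a symmetric arrangement, as one sees by exchanging their principal vectors. So do $L$ subspaces that share a common intersection and are otherwise orthogonal, which is the arrangement used in [1, Sec. IV-A].

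Our clustering condition involves the quantities

$$\kappa=\frac{m}{d(\sigma^2+\rho)^2},\qquad\bar\kappa=\min\{\kappa,1\}.$$

Up to a constant, $\kappa$ is the signal-to-noise ratio of a single least-squares coefficient.

**Theorem 1 (Exact clustering without stopping).** *For every $L\ge2$ and $\eta\in(0,1)$ there is a constant $C_0$ with the following property. Let $N\le(1-\eta)m$, and let the arrangement either be symmetric or satisfy $\mu\le1/(4L)$. Suppose that*

$$\Delta^2\rho\ge C_0,\qquad \Delta^2\min\{d\bar\kappa,\ n\bar\kappa^2\}\ge C_0\log N.\tag{3}$$

*Then, with probability at least $1-N^{-2}$, all of the following hold.*

1. *SSC-OMP has $\mathrm{CE}=0$ for $s_{\max}=N-1$, and also under residual-based stopping with any $\tau\le\sigma/C_0$.*
2. *SSC-MP with $p_{\max}=N$ has $\mathrm{CE}=0$ for every $s_{\max}\ge C_0N(1+\sigma^{-2})\log(m+1/\sigma)$.*
3. *The completed pursuit connects every pair of points, and false connections carry at least a fraction $1-1/L-C_0\kappa$ of the total weight.*

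Condition (3) is easiest to read in the range

$$C_0\,d/\Delta^2\le n\le c\,\Delta^2d^2/\log N,\tag{4}$$

where it is implied by

$$\sigma^2\le c\,\sqrt{\frac{\Delta m}{d}}\Big(\frac{n}{\log N}\Big)^{1/4}.\tag{5}$$

To see this, put $x=\Delta^{-1}\sqrt{\log N/n}$. The second part of (3) reads $\bar\kappa\ge\max\{C_0x^2\rho,\sqrt{C_0}\,x\}$. By (4), $x\rho\le\sqrt c$. By (4) and (5), each of $1$, $m/(d\rho^2)$, and $m/(d\sigma^4)$ is then a large multiple of $x$ when $c$ is small.

Condition (5) improves the noise power allowed in [1], [4]–[6] by a factor of at least $(n/\log N)^{1/4}$. In particular, the term proportional to $1/\sqrt\rho$ in the condition of [1] is absent. If $\mu<1$, $m/N>1$, and a large enough $\rho$ are fixed, the noise power may grow like $(n/\log n)^{1/4}$.

At this noise level $\kappa\to0$, so the share of false weight is at least $1-1/L-o(1)$, as in a complete graph with equal weights. Clustering succeeds because true connections are heavier on average by a relative amount of order $\Delta\kappa$. The spectral step accumulates this bias over $n$ edges.

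The next result shows that (5) is not a limitation of the algorithms.

**Theorem 2 (Converse for all algorithms).** *Let the subspaces be independent and uniformly distributed, and let the points be presented in uniformly random order. Suppose that $m\ge N$, $n\ge d$, and $\kappa_0:=m/(d\sigma^4)\le c/\rho$. Then every clustering algorithm satisfies*

$$\mathbb E[\mathrm{CE}]\ge c\exp(-Cn\kappa_0^2).$$

In the range (4), with $m\ge N$, such random subspaces satisfy $\mu\le1/(4L)$ with probability $1-O(e^{-cd})$. Theorem 1 therefore applies to them. If instead $\sigma^2\ge C\sqrt{m/d}\,(n/\log N)^{1/4}$, Theorem 2 shows that every algorithm misclusters at least $c\sqrt N$ points in expectation. The completed pursuit thus attains the optimal noise level up to a constant factor.

A gap between $N$ and $m$ is necessary.

**Theorem 3 (Failure at the interpolation threshold).** *Let $N=m+1$, let the subspaces be arbitrary, and let the points be presented in uniformly random order. Let $\varepsilon\in(0,1)$ and suppose that $\rho\ge\varepsilon^{-2}\log(6+6\rho^2/\sigma^2)$. Then every clustering computed from the completed coefficient matrix $B$ satisfies*

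$$\mathrm P[\mathrm{CE}\le1-1/L-\varepsilon]\le L!\,(N+1)^Le^{-\varepsilon^2N}.$$

This applies to SSC-OMP with $s_{\max}=m$ and to the limit of SSC-MP. It holds even for orthogonal subspaces and for $\sigma$ exponentially small in $\rho$.

Our results do not cover intermediate iteration counts or $N>m+1$. In those cases OMP and MP produce different coefficients, and the empirical advantage of MP reported in [1] remains to be explained. We also do not claim that (3) is optimal for $n\gg d^2/\log N$, or in its dependence on $\Delta$ and $L$.

The three theorems are proved in Appendices A–C. The standard facts (F1)–(F5) used there are stated in Appendix D.

## Appendix A: Proof of Theorem 1

We show that the mean of $A$ is, apart from its diagonal, a block matrix with $L$ sufficiently large positive eigenvalues, and that $A$ is a Lipschitz function of the data. The leading spectral projector is then Lipschitz as well. By symmetry, its mean error is spread evenly over each cluster, and concentration turns this into a bound for every point.

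Throughout, $A$ and $B$ belong to the completed pursuit. The constant $C_0$ is chosen last. Note that (3) gives $\rho\ge C_0$ and $d\ge C_0\log N$.

Write $a_i=g_i/\|g_i\|$ and $z_i=\sigma w_i/\sqrt m$, where $g=(g_i,w_i)_{i\le N}$ is a standard Gaussian vector. An event is called *invariant* if it is unchanged by permutations of the points within clusters. Let $G_\ell\in\mathbb R^{d\times n}$ contain the vectors $a_i$ of cluster $\ell$, and let $Z$ be the noise matrix. Define

$$U=[U_1\ \dots\ U_L],\qquad K=(\sigma^2+\rho)(\sigma^2I+\rho UU^T)^{-1},$$

$$R_{k\ell}=U_k^TKU_\ell,\qquad r_{k\ell}=\|R_{k\ell}\|_F/\sqrt d .$$

From $U_kU_k^T\preceq UU^T\preceq LI$ we obtain

$$K\succeq I/L,\qquad I/L\preceq R_{kk}\preceq I,\qquad\|R_{k\ell}\|\le1.\tag{6}$$

For $i\ne j$, let $\Pi_{ij}$ project onto the orthogonal complement of all points other than $y_i,y_j$. Its rank is $m_0=m-N+2$. Put $\nu=m_0/m\in[\eta,1]$. Let $\mathcal R_{ij}$ be the event

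$$\Big\|\frac{\sigma^2+\rho}{\nu\sigma^2}\,U_k^T\Pi_{ij}U_\ell-R_{k\ell}\Big\|\le\frac C{\sqrt\rho}\quad\text{for all }k,\ell.\tag{7}$$

This event does not depend on $y_i,y_j$. Let $\mathcal G$ be the invariant event on which all $\mathcal R_{ij}$ hold and, for all $i$ and $\ell$,

$$\begin{gathered}\|g_i\|\ge\sqrt d/2,\qquad \sqrt\rho/2\le\sigma_{\min}(G_\ell)\le\|G_\ell\|\le2\sqrt\rho,\\ \|Z\|\le3\sigma,\qquad\|Z^TU_\ell\|\le3\sigma\sqrt{N/m},\qquad\sigma_{\min}(Y)\ge c\sigma.\end{gathered}\tag{8}$$

For distinct points $i,j$ in clusters $k,\ell$, put $H_{k\ell}=\mathbb E[A_{ij}\mid\mathcal G]$. By invariance this is well defined. Finally, set

$$h=\frac{1+\sqrt\kappa}{\sqrt m},\qquad\Lambda=C\,\frac{1+\sqrt{\rho\kappa}}{\sqrt m},\qquad\gamma=\Delta\bar\kappa,\qquad\delta=\frac\Lambda h\sqrt{\frac{\log N}N}.$$

Since $1\le\Lambda/h\le C(1+\sqrt{\rho\bar\kappa})$, condition (3) yields

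$$N^{-1/2}\le\delta\le C\gamma/\sqrt{C_0}.\tag{9}$$

Lemmata 1–4 below establish the following facts:

- $\mathrm P[\mathcal G]\ge1-N^{-4}$.
- $\mathbb E[A_{ij}^2\mid\mathcal G]\le Ch^2$, $H_{kk}\ge ch$, and $\lambda_{\min}(H)\ge c\gamma h$.
- On $\mathcal G$, the map $g\mapsto A$ is $\Lambda$-Lipschitz in Frobenius norm.

We first deduce the theorem from them.

*Concentration of $A$.* Let $\bar A$ be the $N\times N$ block-constant matrix with blocks $H_{k\ell}$. It differs from $\mathbb E[A\mid\mathcal G]$ only on the diagonal, by $O(h)$. The functions $x^TAx$ for unit $x$, and the row norms of $A$, are $\Lambda$-Lipschitz. The row sums are $\sqrt N\Lambda$-Lipschitz. Apply (F2) with a union bound over the rows and over a $1/4$-net of size $9^N$. We find that the invariant event $\mathcal G'\subset\mathcal G$ defined by

$$\|A-\bar A\|\le CNh\delta,\qquad\|(A-\bar A)\mathbf 1\|_\infty\le CNh\delta,\qquad\max_i\|A_{i\cdot}\|\le C\sqrt Nh\tag{10}$$

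satisfies $\mathrm P[\mathcal G\setminus\mathcal G']\le N^{-3}$.

*The spectral projector.* Let $M=D^{-1/2}AD^{-1/2}$, and define $\bar M$ from $\bar A$ in the same way. Let $E\in\mathbb R^{N\times L}$ have the normalized cluster indicators $E_\ell$ as columns. The matrix $\bar M$ has the same range as $E$, and its $L$ nonzero eigenvalues are at least $c\gamma$.

On $\mathcal G'$, all degrees are of order $Nh$ and $\|M-\bar M\|\le C\delta$. By (9) and (F4), the projector $P$ onto the $L$ leading eigenvectors of $M$ obeys

$$\|P-EE^T\|\le C\delta/\gamma.\tag{11}$$

Now compare two outcomes $g,g'\in\mathcal G'$. We have

$$\|D^{-1/2}-D'^{-1/2}\|_F\le C(Nh)^{-3/2}\sqrt N\,\|A-A'\|_F .$$

For diagonal $J$, the row bound in (10) gives $\|JA'\|_F\le C\sqrt Nh\|J\|_F$. Changing the three factors of $M$ one at a time therefore gives $\|M-M'\|_F\le C\|A-A'\|_F/(Nh)$. Another application of (F4) yields

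$$\|P-P'\|\le\frac{C\Lambda}{Nh\gamma}\|g-g'\|.\tag{12}$$

*Entrywise control.* Fix $\ell$ and put $F=PE_\ell-E_\ell$. Permuting points within clusters permutes the entries of $F$ accordingly. Hence $\mathbb E[F\mid\mathcal G']$ is constant on each cluster. Its norm is at most $C\delta/\gamma$ by (11), so its entries are $O(\delta/(\gamma\sqrt n))$.

Apply (F2) and (12) to each entry of $F$. Outside a further event of probability $N^{-3}$,

$$\max_{j,\ell}|(PE-E)_{j\ell}|\le\frac{C\delta}{\gamma\sqrt n}+\frac{C\Lambda\sqrt{\log N}}{Nh\gamma}\le\frac{C}{\sqrt{C_0n}}.\tag{13}$$

*The partition.* Write $P=VV^T$, where $V$ contains the leading eigenvectors. By (11), $V^TE$ is within $C/\sqrt{C_0}$ of an orthogonal matrix. Since $PE=V(V^TE)$, (13) shows that there are $L$ orthonormal vectors, one per cluster, such that each normalized row of $V$ is within $\varepsilon=C/\sqrt{C_0}$ of the vector of its cluster.

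The optimal $L$-means cost is thus at most $N\varepsilon^2$. Each of the $L$ orthonormal vectors must then have an optimal center within distance $(1+\sqrt L)\varepsilon$. For large $C_0$ these centers are distinct, and every row is closest to the center of its own cluster. This proves $\mathrm{CE}=0$ for the completed pursuit. Statement 1 follows from Section II-B and (8).

*Statements 2 and 3.* By (2) and (8), the stated number of MP iterations determines every entry of $A$ to within $h/N^2$. Such an error changes $P$ by $O(N^{-2}/\gamma)=O(N^{-3/2})$, so the preceding argument still applies.

Every $B_{ij}$ with $i\neq j$ has a density, by (15) below, and is therefore nonzero almost surely. The claim on false weight is trivial for $\kappa\ge1/C_0$. For smaller $\kappa$, Lemma 2 and (3) give $H_{k\ell}=h_0(1+O(\kappa))$ for all $k,\ell$. Moreover, (9) and (10) give $\|A-\bar A\|=O(Nh_0\kappa)$. Summing over blocks proves the claim. ∎

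It remains to prove the four lemmata. The first says that, on the span of the subspaces, least squares with noisy points behaves like ridge regression with noiseless ones.

**Lemma 1.** $\mathrm P[\mathcal G]\ge1-N^{-4}$.

*Proof.* The bounds (8) hold with probability $1-O(Ne^{-cd})$ by (F1). For the last bound, project $Y$ onto the orthogonal complement of $\mathcal V=\operatorname{range}(U)$. This leaves pure noise in at least $(1-\eta/2)m$ dimensions.

Fix $i\ne j$, delete these two points, and condition on the remaining coefficient vectors. Put $\varepsilon=C/\sqrt\rho$. With probability $1-O(e^{-cd})$, the reduced coefficient matrices have singular values $(1\pm\varepsilon)\sqrt\rho$.

Rotate the columns within each cluster so that its coefficient matrix becomes $[S_\ell\ \ 0]$, with $S_\ell$ square. This preserves both the span of the points and the law of the noise. The span is now generated by the columns of $US+W$, where $S=\operatorname{diag}(S_1,\dots,S_L)$ and $W\in\mathbb R^{m\times Ld}$ is noise, together with $N-2-Ld$ independent columns of pure noise. Let $\Pi_0$ project onto the complement of the pure-noise columns. It is uniformly distributed, has rank $m_0+Ld$, and is independent of $W$.

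With probability $1-O(e^{-cd})$, for all $v\in\mathcal V$, $b\in\mathbb R^{Ld}$, and $x\in\mathcal V+\operatorname{range}(W)$,

$$\|v+Wb\|^2=(1\pm\varepsilon)(\|v\|^2+\sigma^2\|b\|^2),\qquad\|\Pi_0x\|^2=(1\pm\varepsilon)\nu\|x\|^2 .$$

The first relation follows from (F1), applied to $W$ and its projection onto $\mathcal V$, since $Ld/m\le1/\rho$. For the second, rotational invariance lets us fix $\Pi_0$ and take the subspace to be the range of a Gaussian matrix with at most $2Ld$ columns. Then (F1) applies to that matrix and its projection.

Consequently, for $v\in\mathcal V$,

$$\begin{aligned}\|\Pi_{ij}v\|^2&=\min_b\|\Pi_0(v-USb-Wb)\|^2\\&=(1\pm C\varepsilon)\,\nu\min_b\Big(\|v-Ub\|^2+\frac{\sigma^2}\rho\|b\|^2\Big)\\&=(1\pm C\varepsilon)\frac{\nu\sigma^2}{\sigma^2+\rho}\,v^TKv .\end{aligned}$$

Polarization and (6) give (7). A union bound shows that $\mathcal G$ fails with probability at most $CN^2e^{-cd}\le N^{-4}$. ∎

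**Lemma 2.** *We have $\mathbb E[A_{ij}^2\mid\mathcal G]\le Ch^2$ and, with $h_0=\sqrt{8/(\pi m_0)}$,*

$$H_{k\ell}=h_0\sqrt{1+\nu\kappa r_{k\ell}^2}+O\Big(h\Big(\frac1{\sqrt n}+\frac{\bar\kappa}{\sqrt d}+\frac{\bar\kappa}{\sqrt\rho}\Big)\Big).\tag{14}$$

*Proof.* Let $i,j$ lie in clusters $k,\ell$. Condition on the other points, assume $\mathcal R_{ij}$, and write $\Pi=\Pi_{ij}$. Multiply the data by $\sqrt m/\sigma$, which does not change $B$. Then $y_i=\sqrt\beta\,U_k\theta_i+w_i$, with $\beta=m/(d\sigma^2)$ and $\theta_i=\sqrt d\,a_i$.

Put $t=1/(\sigma^2+\rho)$, and note that $t/d\le1/n$ and $t^2\le\bar\kappa/\rho$. By (7),

$$T_{k\ell}:=\beta U_k^T\Pi U_\ell=\frac{m_0t}d\big(R_{k\ell}+O(\rho^{-1/2})\big)$$

in spectral norm. It follows that

$$t_k:=\frac{\operatorname{tr}T_{kk}}{m_0}\le2t,\qquad Q:=\frac{\|T_{k\ell}\|_F^2}{m_0}=\nu\kappa\big(r_{k\ell}+O(\rho^{-1/2})\big)^2 .$$

With $u=\Pi y_i$, the least-squares coefficient is $B_{ij}=\langle u,y_j\rangle/\|u\|^2$. Set $p=\|u\|^2/m_0$ and $q=\beta\|U_\ell^Tu\|^2/m_0$. Given $u$,

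$$\sqrt{m_0}\,B_{ij}\ \sim\ (\sqrt p\,\xi+\sqrt q\,\vartheta)/p,\tag{15}$$

where $\xi$ is standard normal and $\vartheta$ is an independent coordinate of $\theta_j$.

The means of $p$ and $q$ are $\bar p=1+t_k$ and $\bar q=t_\ell+Q\le C(t+\kappa)$. By (F3),

$$\operatorname{Var}p\le C\,\frac{1+\|T_{kk}\|}{m_0}\le\frac Cn,\qquad\operatorname{Var}q\le C\,\frac{\|T_{\ell\ell}\|+\|T_{k\ell}\|^2}{m_0}\,\bar q\le C\,\frac{t+\kappa}d\,\bar q .$$

In particular, $(\mathbb Eq^2)^{1/2}\le C(t+\kappa)$. Also $\mathbb Ep^{-4}\le C$, because $m_0p$ stochastically dominates a $\chi^2_{m_0}$ variable. Thus

$$m_0\,\mathbb EB_{ij}^2=\mathbb E[(p+q)/p^2]\le C(1+\kappa).\tag{16}$$

We now compute the mean of the absolute value of (15) to accuracy

$$\varepsilon_0=(1+\sqrt\kappa)\big(n^{-1/2}+\bar\kappa d^{-1/2}\big).$$

We will use that $\sqrt{(t+\kappa)(t+\bar\kappa)/d}\le C\varepsilon_0$.

First, replace $\vartheta$ by the standard normal variable $\chi\vartheta$, where $\chi\sim\sqrt{\chi_d^2/d}$ is independent. The derivative of $x\mapsto\mathbb E|\sqrt p\,\xi+x|$ is bounded in absolute value by $\min\{1,|x|/\sqrt p\}$, and $\mathbb E(\chi-1)^2\le C/d$. The replacement therefore changes the mean by at most

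$$Cd^{-1/2}\,\mathbb E\big[\min\{\sqrt q,q/\sqrt p\}/p\big]\le Cd^{-1/2}\min\{\sqrt{t+\kappa},\,t+\kappa\}\le C\varepsilon_0 .$$

After the replacement the mean is $\sqrt{2/\pi}\,\mathbb E[\sqrt{p+q}/p]$.

Second, replace $p,q$ by their means. We have

$$\Big|\frac{\sqrt{p+q}}p-\frac{\sqrt{\bar p+\bar q}}{\bar p}\Big|\le\frac{\sqrt{p+q}}p|p-\bar p|+\frac{|p-\bar p|+|q-\bar q|}{\sqrt{1+\bar q}} .$$

The expectation of the right-hand side is $O(\varepsilon_0)$, by (16), the variance bounds, and $\bar q/(1+\bar q)\le C(t+\bar\kappa)$. Adding the corresponding expression for $B_{ji}$ gives

$$\sqrt{\frac{\pi m_0}2}\;\mathbb EA_{ij}=\sqrt{1+t_k+t_\ell+Q}\,\Big(\frac1{1+t_k}+\frac1{1+t_\ell}\Big)+O(\varepsilon_0).$$

The main term equals

$$(2+O(t^2))\sqrt{1+Q/(1+t_k+t_\ell)},$$

since the terms linear in $t_k,t_\ell$ cancel in the prefactor. On $[0,2]$, the function $r\mapsto\sqrt{1+\nu\kappa r^2}$ has derivative $O(\bar\kappa(1+\sqrt\kappa))$. This proves (14) conditionally on the other points, uniformly on $\mathcal R_{ij}$.

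Finally, (16), Cauchy–Schwarz, and Lemma 1 show that $\mathcal R_{ij}\setminus\mathcal G$ contributes at most $Ch/N^2$ to the mean. Both claims therefore hold conditionally on $\mathcal G$. ∎

**Lemma 3.** *We have $H_{kk}\ge ch$ and $\lambda_{\min}(H)\ge c\gamma h$.*

*Proof.* By (3), the error in (14) is at most $C\gamma h/\sqrt{C_0}$, so it suffices to treat the main term. The first claim follows from $r_{kk}\ge1/L$.

For the second, put $\phi(r)=\sqrt{1+\nu\kappa r^2}-1$ and $\Phi=[\phi(r_{k\ell})]$. The main term of $H$ is $h_0(\mathbf 1\mathbf 1^T+\Phi)$. We must show that $\lambda_{\min}(\Phi)\ge c\Delta\bar\kappa(1+\sqrt\kappa)$.

In a symmetric arrangement, $r_{kk}=r_1$ and $r_{k\ell}=r_0$ for $k\ne\ell$. With $J=U_1U_1^T-U_2U_2^T$, (6) gives

$$r_1^2-r_0^2=\frac{\|K^{1/2}JK^{1/2}\|_F^2}{2d}\ge\frac{\|J\|_F^2}{2dL^2}=\frac\Delta{L^2}.$$

Hence $\lambda_{\min}(\Phi)=\phi(r_1)-\phi(r_0)\ge c\Delta\kappa/(1+\sqrt\kappa)$, as required.

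Now let $\mu\le1/(4L)$. We have $U^TKU=f(U^TU)$, where $f(x)=(\sigma^2+\rho)x/(\sigma^2+\rho x)$. Since $|f(x)-1|\le|x-1|$ for $x\ge0$,

$$\|[r_{k\ell}]-I\|_F\le\|U^TU-I\|_F/\sqrt d\le L\mu\le1/4 .$$

The function $\phi$ is convex in $r$ and concave in $r^2$, so $r^2\phi(1)\le\phi(r)\le r\phi(1)$ on $[0,1]$. It follows that $\|\Phi-\phi(1)I\|_F\le\phi(1)/2$. Thus $\lambda_{\min}(\Phi)\ge\phi(1)/2\ge c\bar\kappa(1+\sqrt\kappa)$. ∎

**Lemma 4.** *For $g,g'\in\mathcal G$, we have $\|A-A'\|_F\le\Lambda\|g-g'\|$.*

*Proof.* By (8), $\|\Theta\|\le C/\sigma^2$. Each $a_j$ is a combination of the other coefficient vectors of its cluster with weights of norm at most one, because $\rho/4-1\ge1$. The same weights represent $y_j$ with error at most $6\sigma$. Since $1/\Theta_{jj}$ is the squared distance of $y_j$ from the span of the other points, $\Theta_{jj}\ge c/\sigma^2$. Thus (1) gives

$$\|A-A'\|_F\le C\sigma^2\|\Theta-\Theta'\|_F .$$

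With $\Xi=Y'-Y$ we have the identity $\Theta-\Theta'=Y^\dagger\Xi\,\Theta'+\Theta(Y'^\dagger\Xi)^T$. Hence

$$\|A-A'\|_F\le C\big(\|Y^\dagger\Xi\|_F+\|Y'^\dagger\Xi\|_F\big).$$

Column $i$ of $\Xi$ is $U_\ell(a_i'-a_i)+\sigma(w_i'-w_i)/\sqrt m$, and $\|a_i'-a_i\|\le2\|g_i'-g_i\|/\sqrt d$. The noise part contributes $C/\sqrt m$ to the Lipschitz constant. It remains to bound $\|Y^\dagger U_\ell\|/\sqrt d$.

If $\sigma^2\le\rho$, write $U_\ell=(Y_\ell-Z_\ell)G_\ell^\dagger$, where the subscript selects the columns of cluster $\ell$. This gives

$$\|Y^\dagger U_\ell\|\le(1+\|Y^\dagger\|\|Z\|)\|G_\ell^\dagger\|\le C/\sqrt\rho .$$

If $\sigma^2>\rho$, then

$$\|Y^\dagger U_\ell\|\le\|\Theta\|\|Y^TU_\ell\|\le C\big(\sqrt\rho+\sigma\sqrt{N/m}\big)/\sigma^2 .$$

In both cases $\|Y^\dagger U_\ell\|/\sqrt d\le C(1+\sqrt{\rho\kappa})/\sqrt m$. The same bound holds for $Y'$. ∎

## Appendix B: Proof of Theorem 2

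We bound the information that the points of one cluster carry about a further point of that cluster. We then reduce a binary test to clustering.

*Divergence from isotropic noise.* Let $\mathsf P$ be the law of $2n$ noisy points from one uniformly random subspace. Write their noiseless part as $X=UG$, where now $U$ is a uniformly random $m\times d$ orthonormal matrix and $G\in\mathbb R^{d\times2n}$. Let $\mathsf Q$ be the law of $2n$ independent $\mathcal N(0,(1+\sigma^2)I/m)$ vectors. We claim that

$$\mathrm{KL}(\mathsf P\|\mathsf Q)\le C(1+n^2\kappa_0^2).\tag{17}$$

Let $\mathcal L_X$ be the density, with respect to $\mathsf Q$, of the data given $X$. Put $r=1/(1+\sigma^2)$. Since $\|X\|_F^2=2n$, Gaussian integration gives

$$\log\mathbb E_{\mathsf Q}[\mathcal L_X\mathcal L_{X'}]=-mn\log(1-r^2)-\frac{2mnr^2}{1-r^2}+\frac{mr}{1-r^2}\langle X,X'\rangle .$$

Here $\langle X,X'\rangle=\langle U^TU',GG'^T\rangle$. For independent $U,U'$, the matrix $U^TU'$ is a corner of a Haar orthogonal matrix. Lemma 5 below shows that the average of the exponential of the last term is at most $\exp(\lambda\|GG'^T\|_F^2)$, where

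$$\lambda=\frac{mr^2}{2(1-r^2)^2}\le\frac{d\kappa_0}2,\qquad\|GG'^T\|_F^2=2n+\sum_{i\ne j}\langle a_i,a_j\rangle\langle a_i',a_j'\rangle .$$

The deterministic terms nearly cancel. Using $-\log(1-x)\le x/(1-x)$, their sum, including $2n\lambda$, is at most

$$mnr^4/(1-r^2)^2\le mn/\sigma^8\le n^2\kappa_0^2 .$$

For $\mathcal L_G=\mathbb E_U\mathcal L_{UG}$ we thus have

$$\mathbb E_{\mathsf Q}[\mathcal L_G\mathcal L_{G'}]\le\exp\Big(n^2\kappa_0^2+\lambda\sum_{i\ne j}J_{ij}\langle a_i,a_j\rangle\Big),\qquad J=G'^TG'-I.\tag{18}$$

Call $G$ regular if $\|G\|^2\le C\rho$. By (F1), this fails with probability at most $e^{-n}$. For regular $G'$, the matrix $J$ has zero diagonal, $\|J\|\le C\rho$, and $\|J\|_F^2\le Cn\rho$.

Write $a_i=g_i/\|g_i\|$ and put $\lambda'=\lambda/(\mathbb E\|g_i\|)^2\le\kappa_0$. Jensen's inequality with respect to the independent radii $\|g_i\|$ gives

$$\mathbb E\,e^{\lambda\sum J_{ij}\langle a_i,a_j\rangle}\le\mathbb E\,e^{\lambda'\sum J_{ij}\langle g_i,g_j\rangle}=\det(I-2\lambda'J)^{-d/2}\le e^{Cn^2\kappa_0^2}.$$

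The last step uses $\operatorname{tr}J=0$ and $2\lambda'\|J\|\le1/2$, which follows from $\kappa_0\le c/\rho$.

Relative entropy is at most the logarithm of the second moment of the density. The law of the data conditioned on regular $G$ therefore has divergence at most $C(1+n^2\kappa_0^2)$ from $\mathsf Q$. For any fixed $G$, (18) with $G'=G$ bounds the divergence by $Cn^3$. Convexity of relative entropy now proves (17).

*Information about one point.* Let $I_k$ be the mutual information between one point of a cluster and $k$ other points of that cluster. By exchangeability, $I_k$ is nondecreasing. The sum $\sum_{k<2n}I_k$ is the divergence of $\mathsf P$ from the product of its marginals. It is at most $\mathrm{KL}(\mathsf P\|\mathsf Q)$, because $\mathsf Q$ is a product law. Hence

$$I_{n-1}\le C(1+n\kappa_0^2).\tag{19}$$

*Reduction to a test.* Reveal all labels except those of two points $y,y'$, one from each of clusters 1 and 2. The two hypotheses specify which point is which.

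Let $f_1,f_2$ be the conditional densities of a new point given the $n-1$ revealed points of clusters 1 and 2, respectively. They are independent and identically distributed, and their mean is the marginal density $f$. The Bhattacharyya coefficient of the two hypotheses is

$$\mathbb E\Big(\int\!\sqrt{f_1f_2}\Big)^2\ge\Big(\int(\mathbb E\sqrt{f_1})^2\Big)^2\ge\Big(\mathbb E\!\int\!\sqrt{f_1f}\Big)^4\ge e^{-2I_{n-1}},$$

by Jensen, Cauchy–Schwarz, and Jensen again. The two error probabilities of any test sum to at least half the square of this coefficient, hence to at least $\frac12e^{-4I_{n-1}}$.

Given a clustering algorithm, run it on the randomly ordered data. Assign $y$ to cluster 1 exactly when the algorithm groups it with a fixed revealed point of cluster 1. An error requires one of these two points to be misclustered. Under either hypothesis this has probability at most $2L\,\mathbb E[\mathrm{CE}]$. Together with (19), this proves the theorem. ∎

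The cancellation leading to (18) needs the exact constant in the following inequality. It may well be known, and we include a proof.

**Lemma 5.** *If $O$ is Haar distributed on the orthogonal group of $\mathbb R^m$, then $\mathbb E\,e^{\langle M,O\rangle}\le e^{\|M\|_F^2/(2m)}$ for every $M\in\mathbb R^{m\times m}$.*

*Proof.* Fix $v>1/m$. The function

$$\psi(M)=\log\mathbb E\,e^{\langle M,O\rangle}-v\|M\|_F^2/2$$

tends to $-\infty$ at infinity. By orthogonal invariance it has a maximizer $M=\operatorname{diag}(x_1,\dots,x_m)$ with all $x_i\ge0$. Let $\mathbb E_*$ denote expectation under the Haar law tilted by $e^{\langle M,O\rangle}$. Stationarity gives $\mathbb E_*O=vM$.

For $i\ne j$, put $s=\mathbb E_*O_{ij}^2=\mathbb E_*O_{ji}^2$ and $s'=\mathbb E_*O_{ij}O_{ji}$. The Haar integrals of $O_{ij}e^{\langle M,O\rangle}$ and $O_{ji}e^{\langle M,O\rangle}$ are invariant under rotations of rows $i,j$. Differentiating in the rotation angle gives

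$$x_is'=x_j(s-v),\qquad x_js'=x_i(s-v).$$

Thus $\mathbb E_*O_{ij}^2=v$ whenever $x_i\ne x_j$.

Suppose that the $x_i$ are not all equal. Then there is an index set $S$ of size $k$, with $1\le k\le m/2$, such that $x_i\ne x_j$ for all $i\in S$, $j\notin S$. Hence

$$\mathbb E_*\|O_{S,S^c}\|_F^2=k(m-k)v>\mathbb E\|O_{S,S^c}\|_F^2.\tag{20}$$

By the cosine–sine decomposition, the two diagonal blocks of $O$ have the joint law of $O_1\Sigma O_2$ and $O_3(\Sigma\oplus I)O_4$. Here the $O_i$ are independent Haar matrices, independent of $\Sigma=\operatorname{diag}(c_1,\dots,c_k)$. The cosines $1\ge c_1\ge\dots\ge c_k\ge0$ have a Jacobi density of the form $\prod_{i<j}(c_i^2-c_j^2)\prod_i\omega(c_i)$ [20], which is log-supermodular on this ordered region.

The function $\mathbb E[e^{\langle M,O\rangle}\mid\Sigma]$ is convex and even in each $c_i$, hence nondecreasing in each $c_i\ge0$. By (F5), the tilt cannot increase the mean of $\|O_{S,S^c}\|_F^2=k-\sum_ic_i^2$. This contradicts (20).

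Therefore $M=xI$. The moment $\mathbb E(\operatorname{tr}O)^q$ is the dimension of the space of orthogonally invariant tensors of order $q$. This space is spanned by the pairings of $q$ indices [22], so the moment is at most the corresponding standard normal moment. Thus $\psi(xI)\le x^2/2-vmx^2/2\le0$. Letting $v\downarrow1/m$ completes the proof. ∎

## Appendix C: Proof of Theorem 3

Almost surely, the kernel of $Y$ is spanned by a unit vector $w$ with no zero entries. The completed coefficients are $B_{ij}=-w_i/w_j$ for $i\ne j$. It therefore suffices to consider clusterings computed from the line through $w$.

Condition on the labels and the noiseless points, and multiply the data by $\sqrt m/\sigma$. In suitable coordinates, $Y=X+W$, where $W$ is standard Gaussian, $X$ vanishes outside its first $q=Ld$ rows, and $\|X\|_F^2=Nm/\sigma^2$.

For fixed $w$, the vector $Yw$ is independent of the restriction $Y|_{w^\perp}$. By the Kac–Rice formula [23], the density of the kernel line at $w$ is the density of $Yw$ at zero times $\mathbb E|\det Y|_{w^\perp}|$. For $X=0$ this is the uniform density. The density relative to the uniform law is thus

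$$e^{-\|Xw\|^2/2}\ \frac{\mathbb E\,|\det(X+W)|_{w^\perp}|}{\mathbb E\,|\det W|_{w^\perp}|}.$$

In both determinants, factor out the volume spanned by the last $m-q$ rows. What remains is a $q\times q$ Gaussian determinant. In the numerator, its mean matrix has Frobenius norm at most $\|X\|_F$. Hadamard's inequality, independence of the rows, and the arithmetic–geometric mean inequality bound its conditional expected absolute value by $(q+\|X\|_F^2/q)^{q/2}$. In the denominator, the corresponding expectation is

$$\prod_{i\le q}\mathbb E\chi_i\ge\prod_{i\le q}\sqrt{i/2}\ge(q/(2e))^{q/2}.$$

Uniformly in the conditioning, the relative density is therefore at most

$$(6+6\rho^2/\sigma^2)^{N/(2\rho)}\le e^{\varepsilon^2N/2}.\tag{21}$$

If the kernel line were uniform, the output would be independent of the labels. For independent uniform labels, Hoeffding's inequality and a union bound over matchings then give

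$$\mathrm P[\mathrm{CE}\le1-1/L-\varepsilon]\le L!\,e^{-2\varepsilon^2N}.$$

Conditioning on equal cluster sizes costs a factor of at most $(N+1)^L$. Multiplying by (21) proves the theorem. ∎

## Appendix D: Supplementary notes

**(F1) Singular values** [19, Cor. 5.35, Thm. 5.39]. Let a $p\times q$ matrix, $p\ge q$, have independent rows that are standard Gaussian or uniform on the sphere of radius $\sqrt q$. With probability at least $1-2e^{-ct^2}$, its singular values lie within $C\sqrt q+t$ of $\sqrt p$. In the Gaussian case one may take $C=1$ and $c=1/2$.

**(F2) Concentration on an event.** Let $g$ be standard Gaussian, let $\mathrm P[g\in\mathcal G]\ge1/2$, and let $f:\mathcal G\to\mathbb R$ be $\Lambda$-Lipschitz. Then

$$\mathrm P\big[\,|f-\mathbb E[f\mid\mathcal G]|>\Lambda(t+2)\ \big|\ \mathcal G\,\big]\le4e^{-t^2/2}.$$

Indeed, extend $f$ with the same Lipschitz constant and apply Gaussian concentration [24]. The extension has variance at most $\Lambda^2$, so its mean is within $2\Lambda$ of $\mathbb E[f\mid\mathcal G]$.

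**(F3) Variance of a squared norm.** Let $x=(\theta,w)$, where $\theta$ is uniform on the sphere of radius $\sqrt d$ in $\mathbb R^d$, $d\ge2$, and $w$ is an independent standard Gaussian vector. The Poincaré inequality [24] gives $\operatorname{Var}\|Jx\|^2\le8\|J\|^2\,\mathbb E\|Jx\|^2$ for every matrix $J$.

**(F4) Davis–Kahan theorem** [25]. Let $M,M'$ be symmetric, with eigenvalues in decreasing order, and let $P,P'$ project onto their $L$ leading eigenvectors. If $\lambda_L(M)>\lambda_{L+1}(M')$, then

$$\|P-P'\|\le\frac{\|M-M'\|}{\lambda_L(M)-\lambda_{L+1}(M')}.$$

**(F5) FKG inequality** [21]. Let a probability density on $\mathbb R^k$ be log-supermodular, that is, $f(x\vee y)f(x\wedge y)\ge f(x)f(y)$. Then any two bounded, coordinatewise nondecreasing functions have nonnegative covariance.
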